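\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand\R{\mathbb R}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\numberwithin{equation}{section}

\title[Persistent singularities for the Dyson equation]{Persistent singularities for the Dyson equation with a drift in higher dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Pesce proved that solutions of the Dyson equation with a Lipschitz drift belong to $C^{1/3}$ for almost all time. We show how far this result can extend to $\R^n$, where the Riesz transform replaces the Hilbert transform. In dimension $2$, we construct a solution with a Lipschitz drift which has a cube root cusp at every time of an interval, so the exponent cannot be improved. In every dimension $n\ge3$ the result is false: we construct a weak solution, with finite second moment and a $C^1$ drift, which belongs to $C^{1/3}$ at no time $t\in(0,1]$. It is compactly supported if $n\ge4$, and as $n\to\infty$ the exponent $1/3$ can be replaced by $(1+o(1))/n$. The drifts have arbitrarily small Lipschitz constants.
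\end{abstract}

\maketitle
{\footnotesize\tableofcontents}

\section{Introduction}

This paper concerns the H\"older regularity of nonnegative solutions of
\begin{equation}\label{eq:dyson}
\partial_tu+\diver\big(u(H[u]+b)\big)=0\quad\text{in }(0,+\infty)\times\R^n,\qquad H[u]=-\nabla(-\Delta)^{-1/2}u,
\end{equation}
where the drift $b(t,x)$ is given. For $n=1$, $H$ is the Hilbert transform and \eqref{eq:dyson} is the Dyson equation of random matrix theory. For $n\ge2$ and $b=0$, it is the porous medium equation with fractional pressure of Caffarelli and V\'azquez \cite{CV1}.

When $n=1$ and $b=0$, Biane \cite{Biane} showed that solutions are $C^{1/3}$ at positive times, and that a cube root cusp can form when a gap closes. Recently, Pesce \cite{Pesce} found a PDE approach which tolerates a drift. His estimates show that, if $u_0$ is a probability measure with finite second moment and $b\in L^\infty_tW^{1,\infty}_x$, then
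\begin{equation}\label{eq:pesce}
\int_t^T\|u(s)\|_{C^{1/3}}^3\,ds<+\infty\qquad(0<t<T).
\end{equation}
He presents this as a simpler alternative to the De Giorgi method of \cite{CSV,CV2}, which works in $\R^n$ but gives an unspecified exponent. One may then ask whether \eqref{eq:pesce}, or at least $C^{1/3}$ regularity for almost all time, holds in higher dimensions. The obstructions that we know in the literature do not exclude it. The self-similar solutions of \cite{BIK} are $C^{1/2}$, and the cusps of \cite{Biane} are compatible with \eqref{eq:pesce}.

We shall prove that in dimension $2$ nothing better can hold. There is a compactly supported solution with a Lipschitz drift which, at every time $t\in[0,1]$, is in $C^{1/3}$ and in no better H\"older space (Theorem \ref{th:plane}). The word ``almost'' cannot be removed either: a solution with $b=0$ fails, at one time, to be in $C^\gamma$ for any $\gamma>2/7$ (Theorem \ref{th:hole}).

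In every dimension $n\ge3$ the statement is false. There is a bounded continuous weak solution, with finite second moment and a $C^1$ drift of arbitrarily small Lipschitz constant, such that
\[
u(t)\notin C^{1/3}(\R^n)\qquad\text{for every }t\in(0,1].
\]
It is compactly supported if $n\ge4$. In large dimension the drift can be taken of class $C^k$, for any fixed $k$, and $u(t)\notin C^\gamma$ for $\gamma>(1+o(1))/n$ (Corollary \ref{cor:main}).

Let us say what is not proved. We do not decide whether \eqref{eq:pesce} holds for $n=2$. The examples which are singular at all times use a nonzero drift, and for $n=3$ the H\"older seminorm becomes infinite through a sequence of points going to infinity. These examples are particular weak solutions, and we make no claim of uniqueness.

The planar example lets a one-dimensional gap close at a time which depends on the second variable. Its velocity is computed with the classical construction of harmonic functions from null planes, due to Jacobi (see \cite{BW}). For $n\ge3$ we superpose many radial solutions whose central holes close at different times. For the local porous medium equation, the closing of a hole was studied by Aronson and Graveleau \cite{AG} and by Angenent and Aronson \cite{AA}. We borrow the idea of comparing intersections with a family of profiles. In place of Sturm's theorem we use a two-point maximum principle, in the spirit of \cite{KNV}, for the integrated density, which was used for $n=1$ in \cite{BKM}.

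Section \ref{sec:plane} contains the planar example. In Section \ref{sec:hole} we establish an a priori estimate for radial solutions and deduce a rate of blow-up for their H\"older norms. Finally, we apply it to the dimensions $n\ge3$.

\section{A moving cusp in dimension two}\label{sec:plane}

\subsection{Notation}$\,$

\noindent$\bullet$ We write $\|f\|_{C^\gamma}=\sup_{x\ne y}|f(x)-f(y)|/|x-y|^\gamma$. The set of probability measures with finite second moment is $\mathcal P_2(\R^n)$.

\noindent$\bullet$ The square root of $-\Delta$ on $\R^N$ is denoted by $\Lambda_N$. For some $c_n>0$,
\[
H[u](x)=c_n\,\mathrm{p.v.}\!\int\frac{x-y}{|x-y|^{n+1}}\,u(y)\,dy .
\]

\noindent$\bullet$ A \emph{solution} on $[0,T]$ is a bounded nonnegative $u\in C([0,T],L^1)$ which satisfies \eqref{eq:dyson} in the sense of distributions. For $A,\ell>0$, solutions are preserved by
\begin{equation}\label{eq:scaling}
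(u,b)\longmapsto\big(Au(At/\ell,x/\ell),\,Ab(At/\ell,x/\ell)\big).
\end{equation}

\subsection{The profile}
We work in a small disc $B$ centered at the origin of the $(x,y)$ plane. Consider the cubic equation $f^3+yf=x$. In $\Omega=B\cap\{4y^3+27x^2>0\}$, let $f=s+iq$ be its root with $q>0$. Elsewhere the roots are real, and $f$ is the middle one. We set
\[
\theta=\theta_1+i\theta_2=\arctan f,\qquad U=\theta_2,\qquad w=\cosh\theta_2\,(\sin\theta_1,\cos\theta_1),\qquad e_2=(0,1).
\]
The roots of a cubic are $C^{1/3}$ functions of its coefficients. Hence $U\in C^{1/3}$, and $U(x,0)\sim\frac{\sqrt3}2|x|^{1/3}$ as $x\to0$.

In $\overline\Omega$ the roots are $s\pm iq$ and $-2s$, so that
\begin{equation}\label{eq:sy}
q^2=y+3s^2,\qquad x=-2s(y+4s^2),\qquad\partial_sx=-2(q^2+9s^2).
\end{equation}
Thus $(s,y)$ are analytic coordinates near every point of $\overline\Omega\setminus\{0\}$. The functions $\theta_1$, $\theta_2/q$ and $w$ are analytic in $(s,q^2)$, hence in $(s,y)$, and $\theta_2/q=1$ at the origin.

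\begin{lemma}\label{lem:velocity}
Let $\zeta\in C_c^\infty(B)$ be equal to $1$ on a disc $B'$ centered at the origin. Then $H[\zeta U]-(w-e_2)$ is smooth in $B'$.
\end{lemma}

\begin{proof}
For $X=(x,y,z)$ in a small half ball $\{z>0\}$, consider the equation
\[
f^3+yf=x-iz\sqrt{1+f^2}.
\]
By Rouch\'e's theorem it has three roots in $\{|f|<1/2\}$, and none is real. The number of roots with positive imaginary part is therefore constant.

When $z$ increases from $0$, a simple real root moves with velocity $-i\sqrt{1+f^2}/(3f^2+y)$. It enters the upper half plane only if $3f^2+y<0$, that is, if it is the middle one of three real roots. Hence exactly one root $f(X)$ has positive imaginary part. It is simple, so it is analytic in $X$, and it extends continuously to $z=0$ as the function $f$ defined above.

With $\theta=\arctan f$ the equation reads
\[
\mathbf n(\theta)\cdot X=\sin^3\theta/\cos^2\theta,\qquad\mathbf n(\theta)=(\cos\theta,-\sin\theta,-i).
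\]
Differentiating gives $\nabla\theta=\mathbf n(\theta)\,\omega$ for a scalar function $\omega$. The field $V=(\sin\theta,\cos\theta-1,-i\theta)$ has Jacobian matrix $\omega\,\mathbf n\otimes\mathbf n$. This matrix is symmetric, and it is trace free because $\mathbf n\cdot\mathbf n=0$. So $\re V=-\nabla P$, with $P$ harmonic and $C^1$ up to $z=0$. On $z=0$ we have $-\nabla P=(w-e_2,U)$.

Let $P_1$ be the harmonic extension of $\Lambda_2^{-1}(\zeta U)$ to the upper half space. It is $C^1$ up to the boundary, where $-\nabla P_1=(H[\zeta U],\zeta U)$. Thus $P-P_1$ has zero normal derivative on $B'$, and it is smooth there by reflection.
\end{proof}

The function $U(x,y+t)$ would solve the equation locally if $Uw$ were divergence free. The next lemma shows that a Lipschitz correction suffices.

\begin{lemma}\label{lem:correction}
There is a Lipschitz function $\beta$ on $B$ such that $W=w+(\beta,0)$ satisfies $\diver(UW)=0$ in $B$. Near every point of $\overline\Omega\setminus\{0\}$, the restriction of $W$ to $\overline\Omega$ has a $C^{1,1/2}$ extension.
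\end{lemma}

\begin{proof}
Put $e=(\sin\theta_1,\cos\theta_1)$ and $e'=(\cos\theta_1,-\sin\theta_1)$. In $\Omega$,
\[
\nabla\theta=(\cos\theta,-\sin\theta)\,\omega=(\cosh\theta_2\,e'-i\sinh\theta_2\,e)\,\omega,\qquad\omega=\cos\theta\,\partial_xf .
\]
For any function $h$ this gives
\[
\diver(h(\theta_2)e)=(h\cosh\theta_2-h'\sinh\theta_2)\re\omega.
\]
Take $h=\theta_2\cosh\theta_2$. Since $\partial_sf=1+3is/q$, we get
\[
\diver(Uw)\,\partial_sx=(\theta_2-\sinh\theta_2\cosh\theta_2)\re\big((1+3is/q)\cos\theta\big)=q^3F(s,y),
\]
where $F$ is analytic near the origin. We define
\[
I(s,y)=\int_0^s(y+3\sigma^2)_+^{3/2}F(\sigma,y)\,d\sigma,\qquad\beta=-I/U\ \text{ in }\Omega,\qquad\beta=0\ \text{ elsewhere}.
\]
Then $\diver(UW)=0$ in $\Omega$. The flux $UW$ is continuous and vanishes outside $\Omega$, so the identity holds in $B$.

The integrand of $I$ is supported in an interval of length at most $Cq^2/|f|$, on which $y+3\sigma^2\le q^2$. Hence
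\[
|I|\le Cq^5/|f|,\qquad|\partial_sI|\le Cq^3,\qquad|\partial_yI|\le Cq^3/|f|.
\]
In the coordinates $(s,y)$ it follows that $|\beta|\le Cq^3$, $|\partial_s\beta|\le Cq^2$ and $|\partial_y\beta|\le Cq$. By \eqref{eq:sy}, $|\partial_xs|\le C|f|^{-2}$ and $|\partial_ys|\le C|f|^{-1}$. So $\beta$ has bounded gradient in $\Omega$ and vanishes on the curve $\{q=0\}$. It is therefore Lipschitz in $B$.

Finally, $I$ is $C^{1,1/2}$, which proves the last claim inside $\Omega$. Near a point of $\{q=0\}\setminus\{0\}$, take $y+3\sigma^2$ as integration variable. Then $I$ is $q^5$ times an analytic function, so $\beta$ extends analytically.
\end{proof}

\subsection{Construction of the solution}

\begin{theorem}\label{th:plane}
Let $n=2$ and $\eta>0$. There are a drift $b\in L^\infty_tW^{1,\infty}_x$ with $\|\nabla b\|_\infty\le\eta$, and a compactly supported solution $u$ on $[0,1]$ of mass one, such that for every $t\in[0,1]$
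\[
u(t)\in C^{1/3}\qquad\text{and}\qquad u(t)\notin C^\gamma\ \text{ for all }\gamma>1/3 .
\]
\end{theorem}

\begin{proof}
Fix a small $d>0$ and $\zeta\in C_c^\infty(B)$ equal to $1$ on $B_{5d}$. By Lemma \ref{lem:correction}, there is a compactly supported $C^{1,1/2}$ field $\widetilde W$ equal to $W$ on $\overline\Omega\cap(\overline B_{4d}\setminus B_d)$. Let $\chi$ solve
\[
\partial_t\chi+\widetilde W\cdot\nabla\chi=0,
\]
starting from a smooth nonnegative function equal to $1$ on $B_{2d}$ and to $0$ outside $B_{3d}$. On a short interval $[0,t_0]$, $\chi$ is bounded in $C^{1,1/2}$, equal to $1$ on $B_d$ and supported in $B_{4d}$. Therefore
\[
\partial_t(\chi U)+\diver(\chi UW)=0 .
\]
Hence $u(t,x,y)=(\chi U)(t,x,y+t)$ solves \eqref{eq:dyson} for any drift which, in the moving frame, equals $W-e_2-H[\chi U]$ on $\overline\Omega\cap\overline B_{4d}$.

By Lemma \ref{lem:velocity}, this field is
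\[
(\beta,0)+(1-\chi)(w-e_2)-\chi S-[H,\chi](\zeta U),
\]
with $S$ smooth in $B_{5d}$. The first three terms are Lipschitz on $\overline\Omega\cap\overline B_{4d}$, since $1-\chi$ vanishes near the origin.

For the commutator, let $\mathcal K$ be the kernel of $H$ and $\phi=\zeta U\in C_c^{1/3}$. The gradient of the commutator is
\[
-\nabla\chi\otimes H[\phi]+\mathrm{p.v.}\!\int\nabla\mathcal K(X-Y)\big(\chi(Y)-\chi(X)\big)\phi(Y)\,dY .
\]
Write $\chi(Y)-\chi(X)=\nabla\chi(X)\cdot(Y-X)+O(|X-Y|^{3/2})$. The linear part gives a singular integral of $\phi$ with an odd kernel of degree $-2$, which is bounded. The remainder gives an absolutely convergent integral.

The field is thus Lipschitz, uniformly in $t\le t_0$, and we extend it to a bounded Lipschitz drift on $\R^2$. At each time $u(t)\in C^{1/3}$, and $u(t,x,-t)\sim\frac{\sqrt3}2|x|^{1/3}$.

We conclude by applying \eqref{eq:scaling} with $A/\ell\le t_0$ so small that the new drift has Lipschitz constant at most $\eta$. The remaining parameter normalizes the mass.
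\end{proof}

\section{Closing of a radial hole}\label{sec:hole}

In this section $n\ge2$ and $b=0$.

\subsection{Radial solutions}
We use the following results of Caffarelli and V\'azquez. For bounded, nonnegative and compactly supported $u_0$, there is a weak energy solution $u\in C([0,\infty),L^1)$, with constant mass and $\|u(t)\|_\infty\le\|u_0\|_\infty$ \cite[Theorem 4.1]{CV1}. Such a solution is locally H\"older continuous in $(0,\infty)\times\R^n$ \cite[Theorem 1.1]{CV2}.

The approximate problems of \cite{CV1} are uniquely solvable and invariant under rotations. So there is a radial solution when $u_0$ is radial. In what follows, a \emph{radial solution} is any radial solution with the properties just listed.

Let $r=|x|$ and $M(t,r)=\int_0^ru(t,s)s^{n-1}ds$. Then $xM/r^n=-\nabla(-\Delta)^{-1}u$, and so $H[u]=\Lambda_n(xM/r^n)$. Bochner's relation states that $\Lambda_n(x\phi)=x\Lambda_{n+2}\phi$ for radial $\phi$ (see \cite{DKK}). It gives
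\[
H[u]=-g\,x,\qquad g=g[M]:=-\Lambda_{n+2}(M/r^n).
\]
For $t,r>0$ the functions $u$ and $g$ are continuous. Hence $M$ is $C^1$ there and $\partial_tM=rg\,\partial_rM$. In particular $M$ is constant along every solution of $\dot X=-Xg(t,X)$, which we call a \emph{characteristic}.

Suppose that two functions $M$ and $N$ are $C^{1,\theta}$ near $r>0$, for some $\theta>0$, and that $M-N$ vanishes at $r$ without changing sign near $r$. The integral formula for $\Lambda_{n+2}$ then gives the absolutely convergent expression
\begin{equation}\label{eq:kernel}
\begin{gathered}
g[M](r)-g[N](r)=\int_0^\infty(M-N)(s)J(r,s)\,ds,\\
J(r,s)=c\,s\int_{S^{n+1}}|re_1-s\omega|^{-n-3}d\omega .
\end{gathered}
\end{equation}
For $r$ in a compact subset of $(0,\infty)$, $J$ is $O((r-s)^{-2})$, and it is $O(s^{-n-2})$ for large $s$. The function $|Y|^{-n-3}$ is subharmonic in $\R^{n+2}\setminus\{0\}$, so its spherical means increase with the radius. Therefore
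\begin{equation}\label{eq:monot}
\begin{gathered}
J(r,s)\text{ increases with }r\text{ for }r<s,\\
r^{n+3}J(r,s)\text{ decreases with }r\text{ for }r>s .
\end{gathered}
\end{equation}

We normalize $M(t,\infty)=2$, and set
\[
R(t)=\sup\{r:M(t,r)=0\},\qquad\bar R(t)=\inf\{r:M(t,r)=2\}.
\]

\begin{lemma}\label{lem:support}
Assume $R(0)>0$. Then $\bar R(t)\le\bar R(0)+2+C(n)t$. The functions $R$ and $\bar R$ are continuous at $t=0$, and they are characteristics for $t>0$.
\end{lemma}

\begin{proof}
Let $\varphi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $m<2$ and $0<d\le1$, put
\[
N(t,r)=m\,\varphi\big((r-\bar R(0)-d-Ct)/d\big).
\]
The density associated with $N$ is bounded in $L^1\cap W^{1,\infty}$, so $|rg[N]|\le C_d$ with $C_d$ depending only on $d$ and $n$. Take $C>C_d$. We claim that $M>N$ for $r\ge\bar R(0)+d+Ct$.

Otherwise there is a first contact at some $(t_1,r_1)$, with $t_1>0$. Then $M(t_1)\ge N(t_1)$ everywhere, so $g[M](r_1)\ge g[N](r_1)$ by \eqref{eq:kernel}. A characteristic through this point satisfies $\dot X(t_1)<C$. Slightly before $t_1$ it therefore lies in the region under consideration, and $N(t,X)\ge N(t_1,r_1)=M(t,X)$. This is a contradiction.

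Letting $m\to2$, we get $\bar R(t)\le\bar R(0)+2d+Ct$. The symmetric argument with the upper barrier
\[
\epsilon+2\varphi\big((r-R(0)+2d+Ct)/d\big),\qquad\epsilon\to0,
\]
gives $R(t)\ge R(0)-2d-Ct$ for small $d$ and then small $t$. Together with the continuity of $M$, these bounds prove continuity at $t=0$.

For $0<m<2$, Peano's theorem gives a characteristic $X_m$, defined for all $t>0$, on which $M=m$. We have $X_m\to R$ as $m\to0$ and $X_m\to\bar R$ as $m\to2$. Since $H[u]$ is continuous for $t>0$, we can pass to the limit in the differential equation.
\end{proof}

\subsection{A family of profiles}
We choose two parameters $a$ and $\tau$ as follows:
\[
\begin{array}{c|ccc}
&n=2&3\le n\le19&n\ge20\\\hline
a&1/7&9/100&8n^{-3/2}\\
\tau&1/2&3/5&n/8
\end{array}
\]
We set $\alpha=\alpha_n=2a$, $\nu=n/2+a$ and $\rho=\nu/\tau>2$. For $p\in\R$, define
\begin{equation}\label{eq:Mp}
M_p(r)=\int_0^{r^2}(r^2-y)^{-1/2}y^{(n-1)/2}P(y)\,dy,\qquad P(y)=(y^a-py^{a-\tau})_+ .
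\end{equation}
This function is nondecreasing in $r$ and nonincreasing in $p$. The substitution $y=r^2(1-w)^{1/\tau}$ gives $M_p(r)=r^{2\nu}\Phi(z)$, where $z=pr^{-2\tau}$ and
\[
\Phi(z)=\int_0^1(1-z-w)_+\kappa(w)\,dw,\qquad
\kappa(w)=\frac{(1-w)^{\rho-2+1/(2\tau)}}{\tau\sqrt{1-(1-w)^{1/\tau}}}.
\]
So $\Phi$ is affine for $z\le0$, satisfies $\Phi''(z)=\kappa(1-z)$ on $(0,1)$, and vanishes for $z\ge1$. For $p>0$, the profile $M_p$ has a hole of radius $p^{1/(2\tau)}$, and it is of class $C^{1,1/2}$.

For $z<1$ we put
\[
\psi=\Phi/|\Phi'|,\qquad\varepsilon=\Phi\Phi''/(\Phi')^2,\qquad\text{so that}\quad\psi'=\varepsilon-1,
\]
and we set $\psi(1)=0$.

\begin{lemma}\label{lem:psi}
Let $c_*=5/6$ if $n\in\{2,3\}$, and $c_*=1$ otherwise. For $0<z<1$,
\[
\psi\le c_*(1-z),\qquad0\le\varepsilon\le\frac{3c_*z}{2(2+z)}\le\frac12 .
\]
\end{lemma}

\begin{proof}
Define $\mu(w)=-(1-w)\frac d{dw}\log(\sqrt w\,\kappa(w))$. With $1-w=e^{-s}$ and $h(s)=s/(e^s-1)$, we have
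\[
\mu=\rho-2+\frac1{2\tau}+\frac{h(s/\tau)-h(s)}{2s}.
\]
Since $-1/2\le h'\le0$, the function $\mu$ lies between $\rho-2+\frac1{2\tau}$ and $\rho-\frac74+\frac1{4\tau}$. These two numbers are $9/7$ and $29/28$ for $n=2$, and $89/60$ and $79/60$ for $n=3$. Thus $\mu\le3/2$ if $n\le3$, and $\mu\ge1$ in all dimensions.

We have $\psi=(1-z)(1-\bar\sigma)$, where $\bar\sigma$ is the mean of the probability density on $(0,1)$ proportional to $\kappa((1-z)\sigma)$. If $\mu\le3/2$, the quotient of this density by $\sigma^{-1/2}(1-\sigma)^{3/2}$ is nondecreasing. Then $\bar\sigma$ is at least the mean $1/6$ of the corresponding beta law. This proves the first bound.

Since $\mu\ge1$, the function $\sqrt w\,\kappa(w)/(1-w)$ is nonincreasing. With $w_0=1-z$, this yields
\[
\frac{|\Phi'|}{\Phi''}=\frac{\int_0^{w_0}\kappa}{\kappa(w_0)}\ge\frac{\int_0^{w_0}w^{-1/2}(1-w)\,dw}{w_0^{-1/2}(1-w_0)}=\frac{2(1-z)(2+z)}{3z}.
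\]
The second bound follows from $\varepsilon=\psi\Phi''/|\Phi'|$.
\end{proof}

On $\{z\le1\}$ we introduce
\[
E(p,r)=r^{2\tau}(z+\rho\psi(z))>0.
\]
This function is Lipschitz in $p$. Its role is that $r\,dp/dr=2\tau E$ along a curve on which $M_p(r)$ is constant. We also set
\[
G(s)=\frac{\Gamma(s+1/2)}{\Gamma(s)},\qquad\lambda=\frac{G(1/2-a)\,G(\tau-a)}a .
\]

\begin{lemma}\label{lem:profiles}
On $\{z\le1\}$, with positive constants $c$ and $c_1$:
\begin{enumerate}
\item[(i)] $g[M_p](r)=c_1r^{\alpha-1}(1+\lambda z)$;
\item[(ii)] $c/(1+|z|)\le r\partial_r\log E\le n+3$;
\item[(iii)] $E(p,r)\,g[M_p](r)$ is nondecreasing in $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
$\bullet$ For $-N<\re\beta<1$ one has (see \cite{DKK})
\[
\Lambda_Nr^\beta=2\,\frac{\Gamma(\frac{1-\beta}2)\,\Gamma(\frac{N+\beta}2)}{\Gamma(-\frac\beta2)\,\Gamma(\frac{N-1+\beta}2)}\,r^{\beta-1}.
\]
Let $M$ be given by the integral in \eqref{eq:Mp} with $P(y)=y^{\beta/2}$ and $-n-1<\re\beta<1$. The formula above and Euler's beta integral show that
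\[
g[M](r)=2\int_{r^2}^\infty P'(y)(y-r^2)^{-1/2}dy .
\]
This identity extends to our function $P$. For $p\le0$ this is linearity. For $p>0$ we use Mellin inversion on a line $\alpha<\re\beta<1$, where the Mellin transform of $P$ is $O(|\beta|^{-2})$. Computing the last integral gives (i), with $c_1=2\sqrt\pi\,a/G(1/2-a)$.

\smallskip\noindent$\bullet$ Since $\psi'=\varepsilon-1$, we have
\[
\frac r{2\tau}\partial_r\log E=1+\frac{z(\rho(1-\varepsilon)-1)}{z+\rho\psi}.
\]
For $0\le z\le1$ this lies in $[1,\rho]$, by Lemma \ref{lem:psi}. For $z<0$ it equals $\rho\psi(0)/(\rho\psi(0)+(\rho-1)|z|)$. As $2\tau\rho=n+\alpha$, this proves (ii).

\smallskip\noindent$\bullet$ The function $G$ is increasing, and by Watson's inequality \cite{Watson},
\[
\frac s{\sqrt{s+1/2}}\le G(s)\le\frac s{\sqrt{s+1/4}} .
\]
Hence $\lambda\ge7G(5/14)^2\ge1$ in all dimensions. We also get $\lambda\le3/2$ if $n=2$, and $\lambda\le n^2/32$ if $n\ge20$. For $3\le n\le19$ we first use $G(s)=\frac s{s+1/2}G(s+1)$. This gives $G(0.41)<0.494$ and $G(0.51)<0.575$, so $\lambda\le16/5$.

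Let $p\le0$. Then $E\,g[M_p]/c_1$ equals
\[
\rho\psi(0)r^{2\tau+\alpha-1}-|p|\big(\lambda\rho\psi(0)-\rho+1\big)r^{\alpha-1}-(\rho-1)\lambda p^2r^{\alpha-1-2\tau}.
\]
Beta integrals give $\rho\psi(0)=(\rho-1)G(\nu)/G(\nu-\tau)\ge\rho-1$. So each of the three terms is nondecreasing in $r$.

Let $p>0$. Taking the logarithmic derivative and using Lemma \ref{lem:psi}, we see that it suffices to prove
\begin{equation}\label{eq:criterion}
\frac{z\left(\rho\left(1-\frac{3c_*z}{2(2+z)}\right)-1\right)}{z+c_*\rho(1-z)}+\frac1{1+\lambda z}\ge\frac{1/2-a}\tau\qquad(0\le z\le1).
\end{equation}
The left side increases with $\rho$ and decreases with $\lambda$.

If $n\ge20$, then $\rho\ge4$, and the left side is at least
\[
\frac z4+\frac1{1+\lambda z}\ge\frac3{4\sqrt\lambda}\ge\frac4n=\frac1{2\tau}.
\]
In the other cases we insert the following values and clear the denominators. Then \eqref{eq:criterion} becomes the nonnegativity of a cubic:
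\[
\begin{array}{c|c|c|l}
n&\rho&\lambda&\text{cubic}\\\hline
2&16/7&3/2&320-436z+566z^2-408z^3\\
3&53/20&16/5&10070-46251z+64587z^2-19280z^3\\
4,\dots,19&17/5&16/5&3230-15769z+22442z^2-5088z^3
\end{array}
\]
On $[0,1]$ we have $z^3\le2z^2-\frac54z+\frac14$, the difference being $(z-\frac12)^2(1-z)$. The three cubics are therefore bounded below by
\[
218+74z-250z^2,\qquad5250-22151z+26027z^2,\qquad1958-9409z+12266z^2 .
\]
The first is concave and positive at $0$ and $1$. The other two have negative discriminant.
\end{proof}

\subsection{A priori estimate}
The profiles $M_p$ have infinite mass, so we truncate them. Fix a smooth function $\Theta$ such that $\Theta(m)=m$ on $[0,1]$, $\Theta$ is strictly increasing on $[0,3]$, and $\Theta=2$ on $[3,\infty)$. Let $\Xi:[0,2]\to[0,3]$ be the inverse of its restriction to $[0,3]$. For a constant $K\ge1$, put
\[
N_{t,p}=\Theta(e^{-Kt}M_p),\qquad0\le t\le t_*:=(\log2)/K .
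\]

\begin{proposition}\label{prop:apriori}
There are constants $K$ and $C$, depending only on $n$, with the following property. Let $0<p_0\le1$, and let $u$ be a radial solution with $M(0,\cdot)=\Theta(M_{p_0})$. If $t\le t_*$ and $R>0$ on $[0,t]$, then
\begin{equation}\label{eq:apriori}
M(t,\cdot)\ge N_{t,R(t)^{2\tau}}\qquad\text{and, for $t>0$,}\qquad g(t,R(t))\ge\tfrac12c_1R(t)^{\alpha-1}-C .
\end{equation}
\end{proposition}

\begin{proof}
The idea is that, as $r$ increases, $M(t,\cdot)$ can cross the profiles $N_{t,p}$ only from below.

\smallskip\noindent$\bullet$ \emph{Labelling by the profiles.}
The quantities $\|u_0\|_\infty$ and $\bar R(0)$ are bounded independently of $p_0$. By Lemma \ref{lem:support}, $\bar R(t)\le r_*$ for $t\le1$, with $r_*=r_*(n)$.

For $R(t)\le r\le\bar R(t)$, let $p(t,r)$ be the unique $p\le r^{2\tau}$ such that
\[
M_p(r)=e^{Kt}\,\Xi(M(t,r)).
\]
The function $p$ is continuous, and
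\[
N_{t,p(t,r)}(r)=M(t,r),\qquad p(0,\cdot)=p_0,\qquad p(t,R(t))=R(t)^{2\tau}.
\]
We have $e^{Kt}\Xi(M)\le6M\le Cr^n$, while $M_p(r)\ge c|p|r^{2\nu-2\tau}$ for $p<0$. So $(p(t,r),r)$ belongs to
\[
\mathcal D=\{(p,r):0<r\le r_*,\ -C_0r^{2\tau-\alpha}\le p\le r^{2\tau}\},
\]
where $C_0$ depends only on $n$. This set is stable under increasing $r$ up to $r_*$.

Through each point with $t>0$ and $R(t)\le r\le\bar R(t)$ passes a characteristic which stays in $[R,\bar R]$, by Lemma \ref{lem:support}. Along it $M$ is constant. Differentiating the relation that defines $p$, we get
\begin{equation}\label{eq:pdot}
\dot p=-2\tau E\Big(g[M]+\frac K{2\nu}\Big)+\frac K\rho\,p .
\end{equation}
On the characteristic $R$, where $p=E=R^{2\tau}$, this formula holds as well.

\smallskip\noindent$\bullet$ \emph{Choice of $K$.}
Write $g[N_{t,p}]=e^{-Kt}g[M_p]+\mathcal E$. Here $\mathcal E$ is the image under $-\Lambda_{n+2}$ of
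\[
\big(\Theta(AM_p)-AM_p\big)/r^n,\qquad A=e^{-Kt}\in[1/2,1].
\]
This function vanishes unless $M_p\ge1$. For bounded $p$, that condition forces $r\ge c$ and $z\le1-c$.

By the formula for $\Phi''$, all the functions $(z\partial_z)^j\Phi$ and $(z\partial_z)^j\Phi'$ are locally bounded on $z<1$. So our function is smooth and radial on $\R^{n+2}$. Its space derivatives of any order, and their first derivatives in $p$, are $O((1+r)^\alpha)$. Consequently, on $\mathcal D$ and independently of $K$,
\begin{equation}\label{eq:error}
|\mathcal E|+|\partial_p\mathcal E|\le C,\qquad|r\partial_r\mathcal E|\le Cr^2 .
\end{equation}
On $\mathcal D$ we have $|z|\le Cr^{-\alpha}$, so Lemma \ref{lem:profiles}(ii) gives $r\partial_r\log E\ge cr^2$. We can therefore fix $K=K(n)$ so large that $E\,(\mathcal E+K/(2\nu))$ is nondecreasing in $r$ on $\mathcal D$. By Lemma \ref{lem:profiles}(iii), the function
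\[
Z(p,r)=E(p,r)\Big(g[N_{t,p}](r)+\frac K{2\nu}\Big)
\]
is then nondecreasing in $r$ on $\mathcal D$.

\smallskip\noindent$\bullet$ \emph{The two-point comparison.}
We work on a compact time interval on which $R>0$. In this step and the next, the constants may also depend on $\min R$. In particular $Z$ is Lipschitz in $p$. Set
\[
\delta(t)=\max\{p(t,r_2)-p(t,r_1):R(t)\le r_1\le r_2\le\bar R(t)\}.
\]
This function is continuous, and $\delta(0)=0$.

Suppose that $\delta(t)>0$, with the maximum attained at $r_1<r_2$. Write $p_i=p(t,r_i)$ and $N_i=N_{t,p_i}$. By maximality, $p(t,\cdot)\ge p_1$ on $[R,r_2]$ and $p(t,\cdot)\le p_2$ on $[r_1,\bar R]$. Since $M=0$ below $R$ and $M=2$ above $\bar R$, we obtain
\begin{equation}\label{eq:order}
N_2\le N_1,\qquad M\le N_1\ \text{ on }(0,r_2],\qquad M\ge N_2\ \text{ on }[r_1,\infty).
\end{equation}
Moreover $M(r_i)=N_i(r_i)$. By \eqref{eq:kernel},
\[
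I_i:=g[M](r_i)-g[N_i](r_i)=\int_0^\infty(M-N_i)(s)J(r_i,s)\,ds .
\]

Let $\vartheta=E(p_1,r_1)/E(p_1,r_2)$. Lemma \ref{lem:profiles}(ii) gives $(r_1/r_2)^{n+3}\le\vartheta\le1$. By \eqref{eq:monot},
\[
\vartheta J(r_1,s)\ge J(r_2,s)\ \text{ for }s<r_1,\qquad\vartheta J(r_1,s)\le J(r_2,s)\ \text{ for }s>r_2 .
\]
Combining this with \eqref{eq:order} on each of the three intervals cut out by $r_1$ and $r_2$, we get
\[
\vartheta(M-N_1)J(r_1,\cdot)\le(M-N_2)J(r_2,\cdot).
\]
Hence $\vartheta I_1\le I_2$.

We also need a bound on the size of these integrals. For $s>r_2$ we have $M(s)-N_1(s)\le M(s)-M(r_2)$. For $s<r_1$ we have $M(s)-N_2(s)\ge M(s)-M(r_1)$. As $M$ is bounded and Lipschitz, it follows that
\[
I_1\le CL,\qquad I_2\ge-CL,\qquad L=1+\log_+\frac1{r_2-r_1}.
\]
Now follow the curve $M_p(r)=M_{p_1}(r_1)$ from $r_1$ to $r_2$. Along it $r\,dp/dr=2\tau E\le C$. It ends at a value of $p$ which is at least $p_2$, since $M_{p_2}(r_2)\ge M_{p_1}(r_1)$. Thus $\delta\le C(r_2-r_1)$, and $L\le C(1+|\log\delta|)$.

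We can therefore choose a number $I\in[\vartheta I_1,I_2]$ with $|I|\le C(1+|\log\delta|)$. Then
\begin{equation}\label{eq:twopoint}
E(p_1,r_1)I_1-E(p_2,r_2)I_2\le\big(E(p_1,r_2)-E(p_2,r_2)\big)I\le C\delta(1+|\log\delta|).
\end{equation}

\smallskip\noindent$\bullet$ \emph{Conclusion.}
We follow backwards two characteristics through $r_1$ and $r_2$. By \eqref{eq:pdot},
\begin{multline*}
\limsup_{h\downarrow0}\frac{\delta(t)-\delta(t-h)}h\le2\tau\big(Z(p_1,r_1)-Z(p_2,r_2)\big)\\
+2\tau\big(E(p_1,r_1)I_1-E(p_2,r_2)I_2\big)+\frac K\rho\delta .
\end{multline*}
We have $Z(p_1,r_1)\le Z(p_1,r_2)\le Z(p_2,r_2)+C\delta$. With \eqref{eq:twopoint}, the right side is at most $C\delta(1+|\log\delta|)$. Osgood's lemma gives $\delta\equiv0$.

Hence $p(t,r)\le R(t)^{2\tau}$, which is the first inequality of \eqref{eq:apriori}. It is an equality at $r=R(t)$. The second inequality then follows from \eqref{eq:kernel}, Lemma \ref{lem:profiles}(i) and \eqref{eq:error}.
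\end{proof}

\subsection{Loss of regularity}
To know for how long the H\"older norms stay large, we use a weighted integral, as was done in \cite{CCF} for a one-dimensional transport equation.

\begin{lemma}\label{lem:moment}
As long as $R>0$, the function $m(t)=\int u(t,x)|x|^{-n-1}dx$ satisfies $m'\le C(n)m^2$.
\end{lemma}

\begin{proof}
Test the equation with $|x|^{-n-1}$ and symmetrize. Up to a positive constant, $m'$ equals $\iint k(x,y)u(x)u(y)\,dx\,dy$, where
\[
k(x,y)=-\frac{(x-y)\cdot(xr^{-n-3}-ys^{-n-3})}{|x-y|^{n+1}},\qquad r=|x|,\quad s=|y|.
\]
It suffices to show that, for $r<s$, the mean of $k$ over $|y|=s$ is at most $C(rs)^{-n-1}$.

Suppose $s\ge2r$. The mean of $(x-y)/|x-y|^{n+1}$ vanishes at $x=0$, so it is $O(rs^{-n-1})$. The term containing $ys^{-n-3}$ is $O(s^{-2n-2})$. This gives the bound.

Suppose $s\le2r$. We use the identity
\[
2(x-y)\cdot(Ax-By)=(A+B)|x-y|^2+(A-B)(r^2-s^2)
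\]
and $|x-y|\ge s-r$. They give
\[
k\le\frac{r^{-n-3}-s^{-n-3}}{2(s-r)}\cdot\frac{s^2-r^2}{|x-y|^n}.
\]
The first factor is $O(r^{-n-4})$. The second has mean $s^{2-n}$, by Poisson's formula.
\end{proof}

\begin{theorem}\label{th:hole}
Let $n\ge2$ and $b=0$. Let $\alpha=2/7$ if $n=2$, and $\alpha=\min(9/50,16n^{-3/2})$ if $n\ge3$. There is a radial function $u_0\in C^{1/2}$, supported in an annulus, with the following property. For every radial solution starting from $u_0$, there is a time $T>0$ such that, for all $\gamma\in(\alpha,1)$,
\begin{equation}\label{eq:rate}
u(T)\notin C^\gamma\qquad\text{and}\qquad\|u(t)\|_{C^\gamma}\ge c_\gamma(T-t)^{-\frac{\gamma-\alpha}{1-\alpha}}\quad(0<t<T),
\end{equation}
with $c_\gamma>0$.
\end{theorem}

\begin{proof}
Take the datum of Proposition \ref{prop:apriori} with $p_0$ small. Then $\dot R\le-\frac14c_1R^\alpha$ while $R>0$ and $t\le t_*$. So $R$ first vanishes at a time $T<t_*$.

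By continuity $u(T,0)=0$, while \eqref{eq:apriori} gives $M(T,r)\ge cr^{n+\alpha}$ for small $r$. Hence $u(T)\notin C^\gamma$.

Let $t<T$ and $Q=\|u(t)\|_{C^\gamma}$, so that $u(t,x)\le Q|x|^\gamma$. By \eqref{eq:apriori}, $M(t,2R)\ge cR^{n+\alpha}$. This implies both
\[
Q\ge cR^{\alpha-\gamma}\qquad\text{and}\qquad m(t)\ge cR^{\alpha-1}.
\]
In particular $m(t)\to\infty$ as $t\to T$, and Lemma \ref{lem:moment} yields $m(t)\ge c/(T-t)$. On the other hand, $u(t)$ vanishes on $B_R$, so
\[
m(t)\le CQR^{\gamma-1}\le CQ^{\frac{1-\alpha}{\gamma-\alpha}} .
\]
These two bounds on $m$ prove \eqref{eq:rate}.
\end{proof}

\section{Application to the dimensions $n\ge3$}

We now superpose small copies of the solution of Theorem \ref{th:hole}. Their supports stay disjoint, so the field that they exert on each other is regular and can be cancelled by the drift.

\begin{proposition}\label{prop:packing}
Let $n\ge2$ and let $\alpha$ be as in Theorem \ref{th:hole}. Let $k\ge1$ be an integer, $\sigma\ge0$ and $\eta>0$. Set
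\[
D=n\sigma+\frac{n(n+1)}{n+k},\qquad\gamma_*=\frac{1-\alpha+D\alpha}{1-\alpha+D},
\]
and assume that $D+2\sigma\le n+1$. Then there are a drift $b$, with bounded continuous space derivatives of orders $0,\dots,k$ and $\|\nabla b\|_\infty\le\eta$, and a continuous solution $u$ on $[0,1]$ with $u_0\in\mathcal P_2(\R^n)\cap C^{1/2}$, such that
\[
u(t)\notin C^\gamma(\R^n)\qquad\text{for all }t\in(0,1]\text{ and all }\gamma\in(\gamma_*,1).
\]
If $\sigma=0$, the solution is compactly supported.
\end{proposition}

\begin{proof}
Let $V$ be a radial solution as in Theorem \ref{th:hole}, with closing time $T$. By Lemma \ref{lem:support}, $V(t)$ is supported in a ball of radius $C(1+t)$.

\smallskip\noindent$\bullet$ \emph{The copies.}
For $j\ge j_0$, with $j_0$ large, put
\[
\ell_j=2^{-j},\qquad d_j=j^2\ell_j^{(n+1)/(n+k)},\qquad L_j=j^{-2}\ell_j^{-\sigma}.
\]
Place disjoint cubes $Q_j$ of side $L_j$ one after another along an axis, so that $Q_j\subset B_{C\ell_j^{-\sigma}}$. Divide $Q_j$ into
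\[
N_j=\lfloor L_j/d_j\rfloor^n\asymp j^{-4n}\ell_j^{-D}
\]
equal cubes. To their centers $x_i$, assign equally spaced times $s_i$ running from $1/j$ to $2$. We define
\[
u_i(t,x)=\frac{\ell_jT}{s_i}\,V\Big(\frac{Tt}{s_i},\frac{x-x_i}{\ell_j}\Big),\qquad u=\sum_{j\ge j_0}\ \sum_{x_i\in Q_j}u_i .
\]
By \eqref{eq:scaling}, each $u_i$ solves the equation without drift, and its hole closes at time $s_i$.

For $t\le1$, the function $u_i$ is bounded by $Cj\ell_j$ and has mass at most $m_j=Cj\ell_j^{n+1}$. It is supported in $B(x_i,Cj\ell_j)\subset B(x_i,d_j/8)$. So $u$ is bounded and continuous. Moreover $u_0\in C^{1/2}$, because $\|u_i(0)\|_{C^{1/2}}\le Cj\ell_j^{1/2}$. Since $D+2\sigma\le n+1$,
\[
\int(1+|x|^2)u\,dx\le C\sum_jN_jm_j\ell_j^{-2\sigma}\le C\sum_{j\ge j_0}j^{1-4n}<+\infty .
\]

\smallskip\noindent$\bullet$ \emph{The drift.}
Let $\chi_i$ be a rescaled cutoff function, equal to $1$ on $B(x_i,d_j/4)$ and supported in $B(x_i,d_j/2)$. Set
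\[
b=-\sum_i(1-\chi_i)H[u_i].
\]
On the support of $u_i$ we have $H[u]+b=H[u_i]$. Hence $u$ solves \eqref{eq:dyson}.

The space derivatives of order $h\le k$ of $(1-\chi_i)H[u_i]$ are bounded by
\[
Cm_j(d_j+|x-x_i|)^{-n-h}.
\]
We sum over the grid of $Q_j$. The result is at most $Cm_jd_j^{-n-h}$ for $h\ge1$, and at most $Cm_jd_j^{-n}\log N_j$ for $h=0$. In both cases it is $O(j^{2-2(n+k)})$. The series therefore converges in $C^k$, uniformly in time, and its norm is at most $\eta$ when $j_0$ is large.

\smallskip\noindent$\bullet$ \emph{The H\"older norms.}
Fix $t\in(0,1]$ and $\gamma\in(\gamma_*,1)$. For every large $j$, some center $x_i\in Q_j$ satisfies $0<s_i-t\le C/N_j$. On $B(x_i,d_j/4)$ we have $u=u_i$. By \eqref{eq:rate},
\[
\|u(t)\|_{C^\gamma}\ge\frac T{s_i}\,\ell_j^{1-\gamma}\,\|V(Tt/s_i)\|_{C^\gamma}\ge c(t,\gamma)\,\ell_j^{1-\gamma}N_j^{\frac{\gamma-\alpha}{1-\alpha}} .
\]
The condition $\gamma>\gamma_*$ means exactly that $D(\gamma-\alpha)>(1-\gamma)(1-\alpha)$. So the right side tends to infinity with $j$.

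Finally, we normalize the mass by \eqref{eq:scaling} with $A=\ell$. This changes neither the time interval nor $\|\nabla b\|_\infty$.
\end{proof}

\begin{corollary}\label{cor:main}
Let $n\ge3$ and $\eta>0$. There are a bounded drift $b$, of class $C^1$ in space with $\|\nabla b\|_\infty\le\eta$, and a continuous solution $u$ of \eqref{eq:dyson} on $[0,1]$ with $u_0\in\mathcal P_2(\R^n)\cap C^{1/2}$, such that
\[
u(t)\notin C^{1/3}(\R^n)\qquad\text{for every }t\in(0,1].
\]
If $n\ge4$, the solution can be taken compactly supported.

For each fixed $k\ge1$ and all large $n$, there is also such a compactly supported example with a $C^k$ drift, for which $u(t)\notin C^\gamma$ whenever $t\in(0,1]$ and $\gamma>n^{-1}+C_kn^{-3/2}$.
\end{corollary}

\begin{proof}
For $n=3$, take $k=1$ and $\sigma=1/5$. Then $D=18/5$, $D+2\sigma=4$ and $\gamma_*=367/1105<1/3$.

For $n\ge4$, take $k=1$ and $\sigma=0$, so that $D=n$. The exponent $\gamma_*$ decreases with $D$ and increases with $\alpha$. Hence $\gamma_*\le77/241<1/3$.

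For fixed $k$ and $\sigma=0$, we have $D=n+O(1)$ and $\gamma_*\le\alpha+1/D=n^{-1}+O(n^{-3/2})$.
\end{proof}

\end{document}
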